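# Monotone Continuous Law-invariant Objectives in Markov Decision Processes Are Entropic Envelopes or PSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider maximizing a fixed functional of the distribution of the total reward in a finite-horizon Markov decision process, over history-dependent randomized policies. The functional is assumed to be monotone, and weakly continuous on bounded supports. It need not be convex, smooth or translation invariant. We prove a dichotomy. Either the functional is a supremum of nondecreasing functions of risk-averse entropic maps and optimistic entropic values at risk, or comparing its optimum with a threshold is PSPACE-hard, under polynomial-time Turing reductions and with numbers in binary. In the first case the optimum is given by a one-parameter family of dynamic programs, and a mixture of two deterministic Markov policies attains it. The second case contains every expected utility with a continuous, strictly increasing utility that is neither affine nor exponential. It also contains every continuous law-invariant coherent risk measure other than the mean and the entropic values at risk.

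## 1 Introduction

The operator of a power plant who wants to take risk into account will usually state a preference between distributions of the total profit. It might be an expected utility, the average of the worst five percent of outcomes, or a value from prospect theory. Given a Markov decision process (MDP) for the plant, the operator then wants the policy whose distribution is best.

For exponential utility, dynamic programming finds this policy [9]. For the mean-variance trade-off the problem is NP-hard [13]. Shen, Grünewälder and Obermayer [17] asked whether such difficulty is typical of risk-sensitive objectives or reflects a poor choice of objective. They obtained tractable objectives by nesting one-step *prospect maps*. A nested objective, however, generally depends on how uncertainty is resolved over time, and not only on the distribution of the total reward. For objectives that depend only on this distribution, their question remained.

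Two lines of work give partial answers. The first proves hardness for individual objectives. Rank-dependent utility is NP-hard to optimize in general [10], and maximizing the probability of staying within a budget is PSPACE-complete in acyclic MDPs [7]. The second characterizes the objectives that obey Bellman's principle. Kupper and Schachermayer [11] and Marthe, Garivier and Vernade [15] show that, under regularity assumptions, only exponential and linear utilities do. Such results exclude one method but leave others open. Indeed, the entropic value at risk [1] violates Bellman's principle, yet it reduces to a family of dynamic programs [8]. The same family is used in [14] to approximate other objectives.

We treat all monotone, weakly continuous objectives at once. The contributions are the following.

1) We identify an explicit class, the *entropic envelopes*, and characterize it by a covering property (Theorem 3.1).
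2) The optimum of every entropic envelope is determined by entropic dynamic programs, and a mixture of two deterministic Markov policies attains it (Theorem 3.2).
3) For every other monotone, weakly continuous objective, deciding whether the optimum exceeds a threshold is PSPACE-hard under Turing reductions (Theorem 4.1). The objective is fixed, and need not be smooth or even computable.

The third result is the main one. It concerns inputs in binary and exponentially fine precision, so it is compatible with coarse approximation by state augmentation [2, 3]. Within the class of envelopes we give upper bounds, but we do not determine exactly which members are solvable in polynomial time.

Sec. 2 contains the definitions. Sec. 3 studies entropic envelopes, and Sec. 4 proves hardness. Sec. 5 classifies the common objectives.

## 2 Setup

### 2.1 Markov Decision Processes

An MDP consists of finite state and action spaces, a transition model $Q(y|x,a)$, rewards $r(x,a)$, an initial state and a horizon $T$. Probabilities and rewards are rational and written in binary, and $T$ is written in unary. The *return* is $S=\sum_{t=0}^T r(X_t,A_t)$.

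Policies may depend on the history and may randomize. The attainable laws of $S$ are therefore the mixtures of the finitely many laws produced by deterministic policies. In constructions we use random rewards, which are implemented by intermediate states. We also let the process stop, which means that it enters an absorbing state with reward zero.

### 2.2 Criteria

Let $\mathcal P$ be the set of compactly supported probability laws on $\mathbb R$. We write $\mu\preceq\nu$ if the distribution function of $\nu$ is nowhere larger than that of $\mu$. The shift of $\mu$ by a constant $c$ is $\mu\oplus c$.

**Definition 2.1.** *A map $V:\mathcal P\to\mathbb R$ is a* criterion *if it satisfies*

I. *Monotonicity: $\mu\preceq\nu$ implies $V(\mu)\le V(\nu)$.*

II. *Continuity: for all $a<b$, $V$ is weakly continuous on the laws supported in $[a,b]$.*

*It is* translation invariant *if also $V(\mu\oplus c)=V(\mu)+c$ and $V(\delta_0)=0$.*

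The translation invariant criteria are the continuous law-invariant prospect maps of [17]. Here they are applied once, to the whole return.

For a given MDP and any functional $V$, let $V^*$ be the supremum of $V$ over the attainable laws. The problem $\mathrm{PLAN}(V)$ is to decide, given an MDP and a rational $s$, whether $V^*>s$.

### 2.3 Entropic Envelopes

The *entropic maps* are
$$K_\lambda(\mu)=\frac1\lambda\log\int e^{\lambda x}\,d\mu(x),$$
with $K_0$ the mean and $K_{-\infty}$ the minimum of the support. The function $\lambda\mapsto K_\lambda(\mu)$ is continuous and nondecreasing on $[-\infty,\infty)$. For $\beta>0$, the *optimistic* and *pessimistic entropic values at risk* [1] are
$$O_\beta(\mu)=\inf_{\lambda>0}\Big\{K_\lambda(\mu)+\frac\beta\lambda\Big\},\qquad P_\beta(\mu)=\sup_{\lambda<0}\Big\{K_\lambda(\mu)+\frac\beta\lambda\Big\}.$$
Put
$$\mathcal E=\{K_\lambda:-\infty\le\lambda<0\}\cup\{O_\beta:\beta>0\}.$$
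This is a totally ordered one-parameter family. It starts at the worst case and approaches the best case.

**Definition 2.2.** *A criterion $V$ is an* entropic envelope *if there are nondecreasing functions $\psi_E:\mathbb R\to[-\infty,\infty)$ such that*
$$V(\mu)=\sup_{E\in\mathcal E}\psi_E(E(\mu))\quad\text{for all }\mu\in\mathcal P. \tag{1}$$

**Remark.** The largest nondecreasing function with $\psi_E\circ E\le V$ is
$$\psi_E(c)=\inf\{V(\nu):E(\nu)\ge c\}, \tag{2}$$
so it can always be used in Eq. 1. If $V$ is translation invariant, it equals $c-\kappa(E)$, where $\kappa(E)=\sup_\nu(E(\nu)-V(\nu))\in[0,\infty]$.

## 3 Structure and Optimization of Entropic Envelopes

### 3.1 The Covering Property

Comparing two laws through all entropic maps is central in [16]. We compare one law with several.

**Definition 3.1.** *Laws $\nu_1,\dots,\nu_k$* cover *$\mu$ if $\max_iK_\lambda(\nu_i)\ge K_\lambda(\mu)$ for every $\lambda\in\mathbb R$. A criterion has the* covering property *if, whenever this holds, some mixture $\nu$ of $\nu_1,\dots,\nu_k$ satisfies $V(\nu)\ge V(\mu)$.*

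**Lemma 3.1.** *Suppose $\max_iK_\lambda(\nu_i)+\beta/\lambda\ge c$ for all $\lambda>0$. Then some mixture $\nu$ of at most two of the $\nu_i$ has $O_\beta(\nu)\ge c$.*

*Proof.* Let $f_\nu(\lambda)=\int e^{\lambda(x-c)}d\nu$. This is convex in $\lambda$ and affine in $\nu$. Moreover, $O_\beta(\nu)\ge c$ holds exactly when $f_\nu\ge e^{-\beta}$ on $[0,\infty)$.

By assumption, the intervals $\{\lambda\ge0:f_{\nu_i}(\lambda)<e^{-\beta}\}$ have no common point. By Helly's theorem on the line, two of them, possibly the same one, have no common point. On the segment between the two corresponding laws, $\inf_\lambda\max_\nu f_\nu(\lambda)\ge e^{-\beta}$. The segment is compact, so the minimax theorem [18] allows us to exchange the infimum and the maximum. □

### 3.2 Reduction to Binary Gambles

For a compactly supported measure $\xi\ge0$ of mass $|\xi|\le1$, define
$$\xi^{[n]}=\xi+(1-|\xi|)\delta_{-n},\qquad M_\xi(\lambda)=\int e^{\lambda x}d\xi,\qquad p_\xi(x)=\inf_{\lambda\ge0}e^{-\lambda x}M_\xi(\lambda).$$
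Thus $\xi^{[n]}$ puts the missing mass on a large loss, and $p_\xi$ is the Chernoff bound. The function $p_\xi$ is nonincreasing and upper semicontinuous, and
$$p_\xi(x)e^{\lambda x}\le M_\xi(\lambda)\quad(\lambda\ge0). \tag{3}$$
For $\xi\ne0$, let $m_\xi(\lambda)=M_\xi'(\lambda)/M_\xi(\lambda)$, which is nondecreasing in $\lambda$.

**Lemma 3.2.** *Let $\xi\ne0$ be supported in $[-n,\infty)$, let $\lambda\ge0$, and let $x\le m_\xi(\lambda)\le x+\epsilon$. Then $\nu=(p_\xi(x)\delta_{x+\epsilon})^{[n]}$ satisfies $K_\lambda(\nu)\ge K_\lambda(\xi^{[n]})$. If $\lambda=0$, then $K_{\lambda'}(\nu)\ge K_{\lambda'}(\xi^{[n]})$ for all $\lambda'\le0$.*

*Proof.* Put $y=m_\xi(\lambda)$. Since $\nu\succeq(p_\xi(y)\delta_y)^{[n]}$, it suffices to treat the latter law. The convex function $\lambda'\mapsto e^{-\lambda'y}M_\xi(\lambda')$ is stationary at $\lambda$, so $p_\xi(y)e^{\lambda y}=M_\xi(\lambda)$. Together with $p_\xi(y)\le|\xi|$, this proves the claim for $\lambda>0$.

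For $\lambda=0$ we have $p_\xi(y)=|\xi|$, and $y$ is the barycenter of $\xi$. Jensen's inequality gives the claim. □

Fix a criterion $V$ and a number $s$. Call $\xi$ *good* if $V(\xi^{[n]})\ge s$ for all $n$. Axioms I and II give the following closure rule. If measures $\xi_n$ on a common compact interval converge weakly to $\xi$ along a sequence $n\to\infty$, and $V(\xi_n^{[n]})\ge s$, then $\xi$ is good.

**Lemma 3.3.** *Suppose $V$ has the covering property, $\xi$ is good, $|\xi|<1$, and the zero measure is not good. Then there are $c\in\mathbb R$ and $\beta>0$ such that*

*(i) $e^{\lambda c-\beta}\le M_\xi(\lambda)$ for all $\lambda\ge0$;*

*(ii) $O_\beta(\nu)>c$ implies $V(\nu)\ge s$.*

*Proof.* Let $I$ be a compact interval supporting $\xi$. The good measures $\zeta$ on $I$ with $M_\zeta\le M_\xi$ on $[0,\infty)$ form a nonempty weakly compact set. Choose one that minimizes $M_\zeta(0)+M_\zeta(1)$. It is nonzero. We show that it is a single atom.

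For large $n$, take a grid $(x_j)$ of mesh $1/n$ in $I$, starting at its left endpoint. By Lemma 3.2, the laws $(p_\zeta(x_j)\delta_{x_j+1/n})^{[n]}$ cover $\zeta^{[n]}$. Hence some convex combination $\zeta_n$ of the measures $p_\zeta(x_j)\delta_{x_j+1/n}$ satisfies $V(\zeta_n^{[n]})\ge s$.

A limit point $\zeta'$ of $(\zeta_n)$ is good and supported in $I$. By Eq. 3 it satisfies $M_{\zeta'}\le M_\zeta$ on $[0,\infty)$. Minimality gives
$$M_\zeta(0)+M_\zeta(1)\le M_{\zeta'}(0)+M_{\zeta'}(1)\le\max_{x\in I}p_\zeta(x)(1+e^x).$$
Let $c$ attain this maximum. Then Eq. 3 for $\zeta$ is an equality at $x=c$ for both $\lambda=0$ and $\lambda=1$. So the convex function $e^{-\lambda c}M_\zeta(\lambda)$ is constant on $[0,1]$. Its second derivative vanishes, and therefore $\zeta=e^{-\beta}\delta_c$ for some $\beta$. We have $\beta>0$ because $|\zeta|\le|\xi|<1$. This proves (i).

For (ii), let $O_\beta(\nu)=c+\delta$ with $\delta>0$. Choose $\lambda_0>0$ with $c+\delta-\beta/\lambda_0\le K_{-\infty}(\nu)$. For large $n$ and all $\lambda\ge\lambda_0$,
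$$K_\lambda(\zeta^{[n]})\le c-\frac\beta\lambda+\frac1\lambda\log\big(1+e^{\beta-\lambda(n+c)}\big)\le c+\delta-\frac\beta\lambda\le K_\lambda(\nu).$$
For $\lambda<\lambda_0$ we get $K_\lambda(\zeta^{[n]})\le K_{\lambda_0}(\zeta^{[n]})\le K_{-\infty}(\nu)$. Thus $\nu$ alone covers $\zeta^{[n]}$, and $V(\nu)\ge s$. □

**Theorem 3.1.** *A criterion is an entropic envelope if and only if it has the covering property.*

*Proof.* Let $V$ be an envelope, and let $\nu_1,\dots,\nu_k$ cover $\mu$. For each $E\in\mathcal E$, some mixture $\nu$ has $E(\nu)\ge E(\mu)$. This is immediate for $K_\lambda$, follows by a limit for $K_{-\infty}$, and follows from Lemma 3.1 for $O_\beta$. By Eq. 1, the maximum of $V$ over the mixtures is at least $V(\mu)$.

Conversely, assume the covering property. We prove the following claim.

(∗) If $V(\mu)>s$ and $\epsilon>0$, there are $E\in\mathcal E$ and $c\le E(\mu)+2\epsilon$ such that $E(\nu)>c$ implies $V(\nu)\ge s$.

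This suffices. If $V(\mu')>s$, apply (∗) to $\mu=\mu'\oplus(-3\epsilon)$ with $\epsilon$ small. The function in Eq. 2 then satisfies $\psi_E(E(\mu'))\ge s$, which gives Eq. 1.

If the zero measure is good, then $V\ge s$ everywhere. If $\mu$ is a point mass, take $E=K_{-\infty}$ and $c=E(\mu)$. We exclude these two cases.

Choose $-\infty=\lambda_0<\lambda_1<\dots<\lambda_k<0<\lambda_{k+1}$ with $K_{\lambda_{j+1}}(\mu)-K_{\lambda_j}(\mu)\le\epsilon$. For $0\le j\le k$, put $c_j=K_{\lambda_j}(\mu)+2\epsilon$ and
$$\nu_{j,n}=\big((1-e^{\lambda_jn}/n)\,\delta_{c_j}\big)^{[n]},$$
so that $\nu_{0,n}=\delta_{c_0}$. We have $K_{\lambda_j}(\nu_{j,n})\to c_j$. For large $n$, therefore, $K_\lambda(\nu_{j,n})\ge K_\lambda(\mu)$ on $[\lambda_j,\lambda_{j+1}]$.

Next take a finite grid $(x_i)$ of mesh $\epsilon$ from $m_\mu(\lambda_{k+1})$ to the top of the support of $\mu$, and put
$$\nu'_{i,n}=(p_\mu(x_i)\delta_{x_i+\epsilon})^{[n]}.$$
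Each $x_i$ exceeds the mean of $\mu$, so $p_\mu(x_i)<1$. By Lemma 3.2, these laws handle all $\lambda\ge\lambda_{k+1}$.

The two families together cover $\mu$. Hence some mixture $w_n$ of them has $V(w_n)>s$. Pass to a subsequence along which the mixing weights converge.

*Case 1: some $\nu'_{i,n}$ has positive limiting weight.* Then $w_n=\xi_n^{[n]}$, where $\xi_n$ converges to a good measure $\xi$ with $|\xi|<1$. Eq. 3 and $K_{\lambda_j}\le K_\lambda$ give $M_\xi(\lambda)\le e^{2\epsilon\lambda}M_\mu(\lambda)$ for $\lambda\ge0$. Take $c$ and $\beta$ from Lemma 3.3. Part (i) gives $c\le O_\beta(\mu)+2\epsilon$, and part (ii) completes (∗).

*Case 2: no $\nu'_{i,n}$ has positive limiting weight.* Let $j$ be the largest index for which $\nu_{j,n}$ has positive limiting weight. Put $E=K_{\lambda_j}$ and $c=c_j$, and suppose $E(\nu)>c$. Let $b$ be an upper bound for all the supports, and fix $\eta\in(0,1)$. For large $n$,
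$$w_n\preceq(1-\eta)\delta_c+\eta\delta_b .$$
We claim that $\nu_\eta=(1-\eta)\nu+\eta\delta_b$ covers $w_n$ for large $n$. If $j=0$, then $\nu_\eta\succeq w_n$. If $j\ge1$, choose a finite $\lambda'<\lambda_j$ with $K_{\lambda'}(\nu)>c$. The display gives $K_\lambda(w_n)\le K_\lambda(\nu_\eta)$ for $\lambda\ge\lambda'$. Also, $M_{w_n}(\lambda')$ is at least a positive constant times $e^{(\lambda_j-\lambda')n}/n$. Hence $K_{\lambda'}(w_n)\to-\infty$, which settles all $\lambda\le\lambda'$.

Thus $V(\nu_\eta)\ge s$. Letting $\eta\to0$ proves (∗). □

### 3.3 Optimization

Recall that $K_\lambda^*$ is attained by a deterministic Markov policy [9, 17]. It is computed by the recursion
$$v_{T+1}=0,\qquad v_t(x)=\max_a\Big\{r(x,a)+\frac1\lambda\log\sum_yQ(y|x,a)e^{\lambda v_{t+1}(y)}\Big\}, \tag{4}$$
with the usual limiting forms at $\lambda=0$ and $\lambda=-\infty$.

**Theorem 3.2.** *Let $V$ be an entropic envelope. In every MDP,*
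$$V^*=\sup_{E\in\mathcal E}\psi_E(E^*),\qquad O_\beta^*=\inf_{\lambda>0}\{K_\lambda^*+\beta/\lambda\}.$$
*Some optimal policy tosses one biased coin at the start and then follows one of two deterministic Markov policies.*

*Proof.* Clearly $O_\beta^*$ is at most the stated infimum. Apply Lemma 3.1 to the laws of the finitely many deterministic Markov policies. It shows that a mixture of two of them reaches the infimum.

Thus every $E\in\mathcal E$ is maximized by a policy of the stated form. The supremum of $V$ over these policies is at least $\sup_E\psi_E(E^*)$, which is at least $V^*$. Their laws form a compact set, so the supremum is attained. □

**Proposition 3.1.** *Let $V$ be a translation invariant entropic envelope, and consider computing $V^*$ to within $2^{-n}$, with $n$ in unary.*

*(i) If $V$ is a finite maximum of maps $E-\kappa$ with rational parameters and constants, this takes polynomial time.*

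*(ii) Suppose $\min\{\kappa(E),R\}$ can be computed to within $2^{-n}$ in polynomial time, given $n$, a rational $R$ and a rational parameter for $E$. Then polynomial time with an NP oracle suffices.*

*Proof.* Let all returns lie in an interval of length $R\ge1$. Let $e^{-G}$ be a lower bound for the positive path probabilities of deterministic policies. Both $G$ and $\log R$ can be taken polynomial in the input size.

The steps of Eq. 4 are nonexpansive. Each can be evaluated to any accuracy in polynomial time after the largest exponential is factored out. This computes $K_\lambda^*$. The function $t\mapsto K^*_{1/t}+\beta t$ is convex and $(G+\beta)$-Lipschitz, and it suffices to minimize it over $0<t\le R/\beta$. One-dimensional convex minimization therefore computes $O_\beta^*$. This proves (i).

For (ii) we use the following bounds. The function $K_\lambda^*$ is $R^2$-Lipschitz in $\lambda$, and $K_\lambda^*-K_{-\infty}^*\le G/|\lambda|$ for $\lambda<0$. The function $O_\beta^*$ is concave and nondecreasing, is constant for $\beta\ge G$, and satisfies $0\le O_\beta^*-K_0^*\le2R\sqrt\beta$.

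Consequently, each $E$ can be replaced by a member $E'\le E$ whose parameter has polynomially many bits, with $E^*-E'^*\le2^{-n-1}$. This does not increase $\kappa$. Truncating $\kappa$ at $R$ does not change the supremum, because $\kappa(K_{-\infty})=0$. So $V^*$ is approximated by the maximum of a polynomial-time function over strings of polynomial length. Binary search with an NP oracle finds that maximum. □

## 4 Hardness of All Other Criteria

The proof has three steps. A failure of the covering property yields a law at which $V$ has a one-sided local utility, in the spirit of [12], that is not exponential. An oracle for $\mathrm{PLAN}(V)$ then locates such a law to high accuracy. Finally, we hide a PSPACE-complete game in a small perturbation of that law.

### 4.1 A Finite-dimensional Family of Laws

Fix integers $a<b$, and put $e=\delta_b-\delta_a$. For a signed measure $z$ of mass zero on $[a,b]$, let $\|z\|=\sup_x|z([a,x])|$. Comparing distribution functions gives
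$$\|w-w'\|\le t\quad\Longrightarrow\quad w-te\preceq w'\preceq w+te. \tag{5}$$

Cut $[a,b]$ into cells of length $2^{-m}$. On each cell place rescaled copies of the probability densities $3(1-x)^2$, $6x(1-x)$ and $3x^2$. Let $\Sigma_m$ be the simplex spanned by these $D$ laws together with $\delta_a$ and $\delta_b$.

Let $Z_m$ be the space of linear combinations of the vertices that have mass zero. Each $z\in Z_m$ is uniquely $h+te$ with $h(\{b\})=0$. We identify $h$ with its vector of density coefficients in $\mathbb R^D$, and use the Euclidean norm $|z|^2=|h|^2+t^2$.

On either half of a cell, $x$ and $1-x$ are nonnegative combinations of the two corresponding local coordinates. Hence each of the three densities is a fixed rational mixture of the six densities on the two halves. In particular, $\Sigma_m\subset\Sigma_{m+1}$.

**Lemma 4.1.** *Fix $a,b,m$. Given a rational $w\in\Sigma_m$ and $L$ in unary, one can construct in polynomial time an MDP without choices whose return lies in $[a,b]$ and whose law $w'$ satisfies $\|w-w'\|\le3\cdot2^{-L}$.*

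*Proof.* Draw a vertex of $\Sigma_m$ according to $w$. For an atom, pay its location and stop. Otherwise pay the left endpoint of the cell, and apply the subdivision rule $L$ times. Whenever a right half is drawn, pay its length. The state need only record the level and which of the three densities is current. The return is a sample of $w$ rounded down to a multiple of $2^{-m-L}$. □

Let $\ell$ be a negative power of two. Let $\phi_x$ be the law of $x$ plus three independent uniform variables on $[0,\ell]$. Its distribution function is piecewise cubic with a Lipschitz second derivative. Writing $\phi_x'$ and $\phi_x''$ for the derivatives in $x$, we obtain
$$\big\|\phi_{x+y}-\phi_x-y\phi_x'-\tfrac12y^2\phi_x''\big\|=O(|y|^3), \tag{6}$$
with a constant depending only on $\ell$. Suppose $2^{-m}\le\ell$ and $x\in[a,b-3\ell]$ is a multiple of $2^{-m}$. Then $\phi_x\in\Sigma_m$ and $\phi_x',\phi_x''\in Z_m$, all with rational coordinates.

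### 4.2 A Non-exponential Local Utility

The penalization below follows the idea of the mean value inequality of Clarke and Ledyaev [5].

**Lemma 4.2.** *Suppose the criterion $V$ fails the covering property. Then there are $a,b,\ell,m$, a rational $s$, a relative interior point $w^*$ of $\Sigma_m$, and a linear functional $u^*$ on $Z_m$ with $u^*(e)=1$, such that the following hold. Here $\bar U$ is the closure of $\{w\in\Sigma_m:V(w)>s\}$.*

*(i) We have $w^*\in\bar U$, and $u^*(w-w^*)\ge-C|w-w^*|^2$ for some constant $C$ and all $w\in\bar U$.*

*(ii) For some multiples $x_1,x_2,x_3\in(a,b-3\ell)$ of $2^{-m}$, the three points $\big(u^*(\phi_{x_j}-\delta_a),\,u^*(\phi'_{x_j})\big)$ are not collinear.*

*Proof.* Choose $\nu_1,\dots,\nu_k$ covering a law $\nu_0$, and a rational $s$, such that $V(\nu_0)>s$ while $V<s$ on all mixtures of $\nu_1,\dots,\nu_k$. Choose $a,b$ so that all supports lie in $[a+1,b-1]$.

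The criterion is uniformly continuous on the laws on $[a,b]$. We may therefore round $\nu_0$ down, and the other laws up, to a fine dyadic grid. Let $\omega$ be the equal mixture of $\delta_a$, $\delta_b$ and the uniform law on $[a,b]$. Define
$$\tilde\nu_i=(1-\eta)\int\phi_x\,d\nu_i(x)+\eta\omega,\qquad w_\theta=\theta_0\tilde\nu_0+\sum_{i\ge1}\theta_i(\tilde\nu_i+\tau e),$$
where $\theta$ is a probability vector. Fix $\ell$, $\eta$ and $0<\tau<\eta/3$ so small that $V(\tilde\nu_0)>s$, and $V(w_\theta)<s$ whenever $\theta_0=0$. For every large $m$, all $w_\theta$ lie in the relative interior of $\Sigma_m$.

For each such $m$, minimize
$$\Lambda|w-w_\theta|^2+\theta_0$$
over $w\in\bar U$ and $\theta$. The minimum is at most $1$, so a minimizer $(w^*,\theta)$ satisfies $|w^*-w_\theta|\le\Lambda^{-1/2}$. For $\Lambda$ large, compactness shows that $w^*$ is interior and $\theta_0>0$.

Put $u(z)=2\Lambda\langle w^*-w_\theta,z\rangle$. Minimality in $w$ gives
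$$u(w-w^*)\ge-\Lambda|w-w^*|^2\quad(w\in\bar U). \tag{7}$$
Moving weight from $\theta_0$ to $\theta_i$ gives
$$u(\tilde\nu_0-\tilde\nu_i)\ge1+\tau u(e)\quad(i\ge1). \tag{8}$$

For $z\in Z_m$, adding a positive multiple of $\|z\|e\pm z$ improves a law in the order $\preceq$. Thus $w^*+t(\|z\|e\pm z)\in\bar U$ for small $t>0$. Eq. 7 yields $|u(z)|\le\|z\|u(e)$. Since $u\ne0$ by Eq. 8, we have $u(e)>0$. The functional $u_m=u/u(e)$ satisfies (i), and
$$|u_m(z)|\le\|z\|,\qquad u_m(\tilde\nu_0-\tilde\nu_i)\ge\tau.$$

It remains to obtain (ii) for some $m$. By the Hahn–Banach theorem, extend $u_m$ with the same norm bound to all measures of mass zero on $[a,b]$. On $[a,b-3\ell]$, put $g_m(x)=u_m(\phi_x-\delta_a)$. Then $g_m'(x)=u_m(\phi_x')$. Both $g_m$ and $g_m'$ are bounded and Lipschitz, uniformly in $m$.

Each $g_m$ is nondecreasing. Indeed, for $y>x$ we have $\|e-(\phi_y-\phi_x)\|\le1$, so $u_m(\phi_y-\phi_x)\ge u_m(e)-1=0$.

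By the Arzelà–Ascoli theorem, a subsequence of $(g_m)$ converges in $C^1$ to a nondecreasing function $g$ with
$$(1-\eta)\Big(\int g\,d\nu_0-\int g\,d\nu_i\Big)\ge\tau\quad\text{for all }i\ge1. \tag{9}$$
In particular, $g$ is not constant.

Suppose the curve $(g,g')$ lay on a line. Then $g'=\lambda g+c$ for some constants, so $\int g\,d\nu$ would be an increasing function of $K_\lambda(\nu)$. Eq. 9 would then contradict the covering of $\nu_0$.

Hence the curve contains three non-collinear points. By continuity, their arguments can be taken interior and dyadic. They give (ii) with $u^*=u_m$ for all large $m$ in the subsequence. □

### 4.3 Locating a Supporting Hyperplane

Fix the objects of Lemma 4.2, and drop the index $m$. From now on, constants, including those in $O(\cdot)$, depend only on these objects.

For a law $w$ on $[a,b]$, not necessarily in $\Sigma$, with $\|w-w^*\|$ small, define
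$$\Phi(w)=\sup\{t: w-te\text{ is a law and }V(w-te)>s\}.$$
Both endpoints carry positive mass under $w^*$. For small $t>0$, Eq. 5 and $w^*\in\bar U$ give $V(w^*+te)>s$, while Lemma 4.2(i) gives $V(w^*-te)\le s$. Thus $\Phi(w^*)=0$. By Eq. 5 and monotonicity, near $w^*$ we have
$$|\Phi(w)-\Phi(w')|\le\|w-w'\|,\qquad\Phi(w+te)=\Phi(w)+t, \tag{10}$$
$$\Phi(w)>0\ \Longrightarrow\ V(w)>s\ \Longrightarrow\ \Phi(w)\ge0. \tag{11}$$
For $w\in\Sigma$ near $w^*$, the law $w-\Phi(w)e$ belongs to $\bar U$. Lemma 4.2(i) therefore gives an integer $C_0>0$ with
$$\Phi(w)\le u^*(w-w^*)+C_0|w-w^*|^2. \tag{12}$$

The pair $(w^*,u^*)$ need not be computable. The next lemma finds a substitute for it. Its accumulating quadratic penalties are borrowed from the Borwein–Preiss variational principle [4].

**Lemma 4.3.** *Fix a neighborhood of $(w^*,u^*)$. There are constants $\rho_0>0$ and $C_1\ge1$, and an algorithm with an oracle for "$V^*>s$", with the following property. Given $J\ge1$, it runs in time polynomial in $J$ and returns a rational pair $(\bar w,u)$ in the neighborhood, with $\bar w\in\Sigma$ and $u(e)=1$. With $\rho=2^{-J}\rho_0$, this pair satisfies*
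$$\Phi(\bar w)\ge-\rho^2,\qquad\Phi(\bar w+h)\le u(h)+C_1J\rho^2\quad(h\in\mathbb R^D,\ |h|_\infty\le\rho). \tag{13}$$

*Proof.* Choose a small dyadic $\rho_0$. Then choose fixed rational approximations $w_0\in\Sigma$ and $u_0$ of $w^*$ and $u^*$. Put
$$f(h)=\Phi(w_0+h),\qquad q_0(h)=u_0(h)+C_0|h|^2,\qquad h_0=0,\qquad\rho_j=2^{-j}\rho_0.$$
We construct points $h_j$ and quadratic functions $q_j$ such that
$$(f-q_j)(h)\le(f-q_j)(h_j)+\rho_j^2/8\quad\text{on }B_j=\{h:|h-h_j|_\infty\le\rho_j\}. \tag{14}$$
By Eqs. 10 and 12, this holds for $j=0$, even with $\rho_0^2/16$ in place of $\rho_0^2/8$, if the approximations are close enough.

*The iteration.* Set $q_{j+1}(h)=q_j(h)+|h-h_j|^2$. Let $h_{j+1}$ maximize $f-q_{j+1}$ over $B_j$ to within $\rho_{j+1}^2/8$. Comparing with $h_j$ and using Eq. 14 gives
$$|h_{j+1}-h_j|^2\le\rho_j^2/8+\rho_j^2/32<\rho_{j+1}^2.$$
Hence $B_{j+1}\subset B_j$, and Eq. 14 holds for $j+1$. The cubes are nested and $\sum_j\rho_j=2\rho_0$. So on $B_j$, uniformly in $j$,
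$$|q_{j+1}|=O(\rho_0),\qquad|\nabla q_{j+1}-\nabla q_0(0)|=O(\rho_0). \tag{15}$$

*Implementation.* Let $B\subset B_j$ be a rational cube, and let $l$ be the tangent affine function of $q_{j+1}$ at its center. For rational $t=O(\rho_0)$, the laws
$$w_0+h-(l(h)+t)e,\qquad h\in B,$$
form a polytope with $2^D$ vertices. For small $\rho_0$ it lies in $\Sigma$, near $w^*$. On this polytope, $\Phi$ equals $f(h)-l(h)-t$.

Build an MDP with one initial action for each vertex, followed by the chain of Lemma 4.1 with error $\delta$. Randomization produces all mixtures. By Eqs. 10 and 11, the answer "yes" implies $\max_B(f-l)\ge t-\delta$, and "no" implies $\max_B(f-l)\le t+\delta$. Bisection in $t$ thus computes this maximum to accuracy $2^{-O(J)}$.

To find an approximate maximizer, repeatedly split the cube into $2^D$ subcubes and keep the one with the largest estimate. Since $f-l$ is Lipschitz, $O(J)$ rounds suffice.

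The Hessian of $q_{j+1}$ has norm $O(J)$. We can therefore split $B_j$ into $O(J^{D/2})$ dyadic cubes, on each of which $|q_{j+1}-l|\le\rho_{j+1}^2/32$. Applying the procedure to all of them yields $h_{j+1}$. All centers lie on a dyadic grid of mesh $2^{-O(J)}$, and $D$ is fixed. The total time is polynomial in $J$.

*Output.* Compute $\bar t$ with $|\bar t-f(h_J)|\le\rho^2$ by the same bisection. Put
$$\bar w=w_0+h_J-\bar te,\qquad u(h+te)=\nabla q_J(h_J)\cdot h+t.$$
Eq. 14 and the Hessian bound give Eq. 13. By Eq. 15, the pair lies in the prescribed neighborhood if $\rho_0$ is small. □

### 4.4 Embedding a Game

A *subset-sum game* is given by $n$ pairs of integers in binary. In round $t$, one number $d_t$ is picked from the $t$-th pair. The opponent picks in odd rounds and the controller in even rounds, and both see all earlier picks. With $Y_t=d_1+\dots+d_t$, the controller wins if $Y_n=0$.

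Deciding whether the controller has a winning strategy is PSPACE-complete [6, 19]. (A nonzero target is absorbed into the first pair.) Such games are also the starting point of the reduction in [7].

Let the opponent pick by fair coins. A winning strategy gives $\mathbb EY_n^2=0$. If there is none, every deterministic strategy loses against some coin sequence. Every strategy, randomized or not, then has $\mathbb EY_n^2\ge2^{-n}$.

Write $\bar\phi=\frac13\sum_j\phi_{x_j}$, with $x_j$ from Lemma 4.2.

**Lemma 4.4.** *Let $u$ be a rational functional sufficiently close to $u^*$. From $u$ and a subset-sum game one can construct, in polynomial time, a rational $\sigma>0$ and a controlled process whose policies are the controller's strategies. The process is an MDP, except that its last reward is drawn from one of the laws $\phi_{x_j}$.*

*Put $\Gamma=\sigma^22^{-n}/n$. Under every policy $\pi$ the return lies in $[a,b]$, and its law is within $\Gamma/8$ of $\bar\phi+z_\pi$ in the norm $\|\cdot\|$, where*
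$$z_\pi\in Z,\qquad|z_\pi|\le1,\qquad u(z_\pi)=-\frac{\sigma^2}{n}\,\mathbb E^\pi Y_n^2.$$

*Proof.* Put $N_t=n-t+1$. In round $t$, the number $d_t$ is picked and the reward $\sigma d_t$ is paid. The process then exits with probability $1/N_t$. The exit round is thus uniform on $\{1,\dots,n\}$, and it can be drawn independently of a complete play of the game.

On exit, an index $j\in\{1,2,3\}$ is drawn with probability $\frac13+\gamma_{t,j}$. A last reward with law $\phi_{x_j}$ is then paid.

To define $\gamma_{t,j}$, set
$$g_j=u(\phi_{x_j}-\delta_a),\quad g_j'=u(\phi'_{x_j}),\quad G_1=\tfrac13\sum_jg_j',\quad G_2=\tfrac16\sum_ju(\phi''_{x_j}),\quad c_t=1+N_tG_2,$$
and solve
$$\sum_j\gamma_{t,j}=0,\qquad\sum_j\gamma_{t,j}g_j=-N_tG_1\sigma d_t+c_t\sigma^2d_t^2,\qquad\sum_j\gamma_{t,j}g_j'=-2c_t\sigma d_t. \tag{16}$$
By Lemma 4.2(ii), this system has a uniformly bounded inverse for $u$ near $u^*$. Its solution depends only on $t$ and $d_t$, so the process needs only $O(n)$ states.

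Let $A$ be one plus the sum of the absolute values of all numbers in the game. If $\sigma A\le1$, then $\gamma_{t,j}=O(n\sigma A)$. The law of the return is
$$\frac1n\sum_t\mathbb E^\pi\sum_j\big(\tfrac13+\gamma_{t,j}\big)\phi_{x_j+\sigma Y_t}.$$
By Eq. 6, it is within $O(n\sigma^3A^3)$ of $\bar\phi+z_\pi$, where
$$z_\pi=\frac1n\sum_t\mathbb E^\pi\sum_j\Big[\gamma_{t,j}\phi_{x_j}+\big(\tfrac13+\gamma_{t,j}\big)\sigma Y_t\,\phi'_{x_j}+\tfrac16\sigma^2Y_t^2\,\phi''_{x_j}\Big].$$
This element of $Z$ has norm $O(n\sigma A)$.

Use Eq. 16 and the identity $Y_t^2-Y_{t-1}^2=2d_tY_t-d_t^2$, with $Y_0=0$. They give
$$n\,u(z_\pi)=\mathbb E^\pi\sum_t\Big[G_1\sigma(Y_t-N_td_t)+G_2\sigma^2Y_t^2-c_t\sigma^2(Y_t^2-Y_{t-1}^2)\Big].$$
Now $\sum_tN_td_t=\sum_tY_t$ and $\sum_tN_t(Y_t^2-Y_{t-1}^2)=\sum_tY_t^2$. All terms therefore cancel except $-\sigma^2\mathbb E^\pi Y_n^2$.

Finally, take $\sigma=c\,2^{-n}/(n^2A^3)$ with a small rational constant $c>0$. Then the probabilities are valid, the return lies in $[a,b]$, and $|z_\pi|\le1$. The error $O(n\sigma^3A^3)$ is at most $\Gamma/8$. □

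**Theorem 4.1.** *Let $V$ be a criterion that is not an entropic envelope. Then $\mathrm{PLAN}(V)$ is PSPACE-hard under deterministic polynomial-time Turing reductions, even for one fixed rational threshold.*

*Proof.* By Theorem 3.1, $V$ fails the covering property, so Lemmas 4.2–4.4 apply. Given a subset-sum game, compute $\sigma$ and $\Gamma$, which do not depend on $u$. Choose $J$, polynomial in the size of the game, such that $\rho=2^{-J}\rho_0$ satisfies $C_1J\rho<\Gamma/8$. Compute $(\bar w,u)$ by Lemma 4.3. With $\epsilon=\rho/2$, we have
$$C_1J\rho^2<\epsilon\Gamma/4. \tag{17}$$

Let $F=\{h-u(h)e:|h|_\infty\le1\}$. This is a symmetric polytope in the kernel of $u$, with $2^D$ vertices. It contains every $z$ in that kernel with $|z|\le1$.

Construct the following MDP. With probability $\epsilon$, it runs the process of Lemma 4.4. Otherwise the controller selects a vertex $z$ of $F$ and receives a reward with law
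$$\frac{\bar w-\epsilon\bar\phi+\epsilon z+\frac12\epsilon\Gamma e}{1-\epsilon}.$$
This law is within $O(\epsilon)$ of $\bar w$, so it belongs to $\Sigma$. By randomizing, the controller can select any $z\in F$.

Implement all final reward laws by Lemma 4.1, with error at most $\epsilon\Gamma/8$. The resulting MDP has polynomial size. A policy amounts to a pair $(\pi,z)$, and its law $w$ satisfies
$$\big\|w-\bar w-\epsilon\big(z_\pi+z+\tfrac12\Gamma e\big)\big\|\le\epsilon\Gamma/4.$$

Suppose the controller has a winning strategy $\pi$. Then $u(z_\pi)=0$, so $z=-z_\pi$ is available. Eqs. 10, 13 and 17 give
$$\Phi(w)\ge-\rho^2+\epsilon\Gamma/2-\epsilon\Gamma/4>0.$$
Hence $V^*>s$.

Suppose the controller has no winning strategy. Then $u(z_\pi+z)\le-\Gamma$ for every policy. The $\mathbb R^D$-component of $\epsilon(z_\pi+z)$ has sup-norm at most $\rho$. The same equations give
$$\Phi(w)\le-\epsilon\Gamma+\epsilon\Gamma/2+C_1J\rho^2+\epsilon\Gamma/4<0.$$
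Hence $V^*\le s$. One more oracle call therefore decides the game. □

The hardness does not come from exact comparisons of real numbers.

**Corollary 4.1.** *Let $V$ be a criterion that is not an entropic envelope. If $V^*$ can be computed to within $2^{-n}$ in time polynomial in $n$ and the size of the MDP, then $\mathrm{PSPACE}=\mathrm{BPP}$.*

*Proof.* Replace $s$ by a slightly larger $s'$. This can only decrease $\Phi$. Since $V(w^*+te)>s$ for small $t>0$, the new value of $\Phi(w^*)$ tends to $0$ as $s'\downarrow s$. So Eqs. 10 and 11, and Eq. 14 for $j=0$, remain valid for all $s'$ in a fixed rational interval $[s,s+\delta]$. The same reduction works for every such threshold.

For a given game, the MDPs queried have length at most a polynomial bound $L$ that does not depend on $s'$. Draw $s'$ uniformly from $2^{L+4}$ equally spaced points of the interval. Answer each query using an approximation of $V^*$ whose error is less than half the spacing.

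There are fewer than $2^{L+1}$ possible MDPs, and each is misclassified for at most one value of $s'$. So all answers are correct with probability at least $7/8$. □

**Remark.** The MDPs above can be arranged in layers by time. Dividing the rewards in layer $t$ by $\alpha^t$ gives the same hardness for $V$ applied to the discounted return, for any fixed rational $\alpha\in(0,1)$.

## 5 Examples

For most criteria, hardness can be checked at a single law on four points.

**Proposition 5.1.** *Let $\mu$ be supported on four equally spaced points $y_0<y_1<y_2<y_3$, each of positive mass. Parametrize such laws by the tail probabilities $t_j=\mu([y_j,\infty))$, $j=1,2,3$. Suppose the criterion $V$ is differentiable in $t$ at $\mu$, with gradient $g$. If $g_2^2\ne g_1g_3$, then $V$ is not an entropic envelope, and $\mathrm{PLAN}(V)$ is PSPACE-hard.*

*Proof.* On these laws, $K_\lambda$ is an increasing function of $t_1+qt_2+q^2t_3$, where $q=e^{\lambda(y_1-y_0)}$. Let $\mathcal C$ be the compact set of nonnegative unit vectors $c$ with $c_2^2=c_1c_3$.

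Each $c\in\mathcal C$ is linearly independent of $g$. So some $z$ satisfies $c\cdot z>0>g\cdot z$. By compactness, finitely many such vectors $z_i$ serve all $c\in\mathcal C$.

For small $\epsilon>0$, the laws with tails $t+\epsilon z_i$ cover $\mu$. By differentiability, all their mixtures have value below $V(\mu)$. Apply Theorems 3.1 and 4.1. □

**Expected utility and probability weighting.** Let $v$ be continuous and strictly increasing. Let $W:[0,1]\to[0,1]$ be nondecreasing and absolutely continuous, with $W(0)=0$ and $W(1)=1$. Rank-dependent utility is the criterion
$$V(\mu)=v(a)+\int_a^\infty W\big(\mu((x,\infty))\big)\,dv(x),$$
where $a$ lies below the support of $\mu$.

**Corollary 5.1.** *If $W$ is the identity and $v$ is affine or of the form $A+Be^{\lambda x}$, then Eq. 4 yields an optimal policy. For every other pair $(v,W)$ as above, $\mathrm{PLAN}(V)$ is PSPACE-hard.*

*Proof.* In the first case, $V$ is an increasing function of one $K_\lambda$.

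For the second statement, suppose the test of Prop. 5.1 never applies. At points of differentiability of $W$, the gradient is $g_j=W'(t_j)\big(v(y_j)-v(y_{j-1})\big)$. Fix $t_2$ with $W'(t_2)>0$, and vary $t_1>t_2>t_3$. The identity $g_2^2=g_1g_3$ forces $W'$ to be a positive constant on each side of $t_2$. Repeating this with another $t_2$ shows that the two constants agree. So $W$ is the identity.

The increments of $v$ on each grid $2^{-k}\mathbb Z$ now form a geometric progression. On that grid, $v$ agrees with an affine or exponential function. This function is determined by $v(0),v(1),v(2)$, so it does not depend on $k$. By continuity it equals $v$. □

The hard cases include the conditional value at risk at every level in $(0,1)$. The same test, applied to positive outcomes, covers cumulative prospect theory [20]. It requires a continuous, strictly increasing value function and nondecreasing, absolutely continuous weights, with the weight on gains different from the identity.

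**Homogeneous maps.** A criterion is *positively homogeneous* if multiplying the outcome by $c>0$ multiplies its value by $c$. This is what [17] calls coherence. Concavity is not required.

**Corollary 5.2.** *Let $V$ be a translation invariant, positively homogeneous criterion. Unless $V$ is the mean, some $P_\beta$ or some $O_\beta$, the problem $\mathrm{PLAN}(V)$ is PSPACE-hard.*

*Proof.* By Theorem 4.1, we may assume $V=\sup_E(E-\kappa(E))$. Since $O_\beta$ is homogeneous, $\kappa(O_\beta)\in\{0,\infty\}$. Since $K_\lambda(cX)=cK_{c\lambda}(X)$, there is $\beta_0\in[0,\infty]$ with $\kappa(K_\lambda)=\beta_0/|\lambda|$ for all finite $\lambda<0$.

Suppose $\kappa(O_\beta)=0$ for some $\beta$. Then $V$ is the supremum of those $O_\beta$. Since $O_\beta$ is concave and nondecreasing in $\beta$, this supremum is a single $O_\beta$ or the maximum of the support.

Otherwise $V$ is the mean, $P_{\beta_0}$ or the minimum of the support, according as $\beta_0$ is zero, finite and positive, or infinite. The minimum and the maximum violate Axiom II. □

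**Mean-semideviation maps.** The criterion $\mathbb EX-c\,\|(\mathbb EX-X)_+\|_p$, with $0<c\le1$ and $1\le p<\infty$, is translation invariant and homogeneous. On every non-degenerate law it lies strictly between the minimum and the mean. By contrast, $O_\beta$ is at least the mean, and $P_\beta$ equals the minimum whenever the minimum has probability at least $e^{-\beta}$.

Corollary 5.2 therefore shows that optimizing the mean-semideviation of the return is PSPACE-hard. The nested version of this criterion is solved by backward induction [17].
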